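# Counterfactual Regret Minimization for Extensive-Form Potential Games: Last-Iterate Convergence, an Exponential Lower Bound, and Polynomial Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether CFR+, a standard solver for imperfect-information games, finds Nash equilibria when the players' interests are aligned. In every extensive-form potential game with perfect recall, and with any number of players, we prove that unmodified CFR+ converges to a single Nash equilibrium. Its regrets stay bounded, and its average Nash gap is $O(1/\sqrt T)$. The constant in this rate cannot be polynomial: we construct common-payoff games of size $O(n^2)$ in which each of the first $4^n$ iterates has an inverse-polynomial Nash gap. Rescaling the regrets after each update removes this obstruction and gives an iteration complexity polynomial in the size of the game and in $1/\epsilon$. Our analysis builds on the argument of Ding et al. (2022) for policy updates that omit the visitation probability.

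## 1. Introduction

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) and its refinement CFR+ (Tammelin, 2014) are standard methods for solving games with imperfect information (Bowling et al., 2015). Their guarantees come from regret bounds, which yield Nash equilibria in two-player zero-sum games but only coarse correlated equilibria in general. These methods are nevertheless applied to multi-player and cooperative games (Brown & Sandholm, 2019; Tian et al., 2020).

Recently, Anagnostides et al. (2025) showed that regret matching+ (RM+), the local rule inside CFR+, finds approximate stationary points over products of simplices. In normal-form potential games these are approximate Nash equilibria. In a game tree they need not be. Suppose a player can stop for payoff $1/2$, or continue and then choose between payoffs $0$ and $1$. Stopping while planning to choose $0$ is stationary, because the gradient at the second decision is multiplied by the probability of reaching it.

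CFR+ deletes this factor and so avoids such points. But it then makes updates that the potential does not register. This leaves the following question:

> *Does CFR+ converge to a Nash equilibrium in extensive-form potential games, and does it do so in polynomially many iterations?*

We answer yes to the first part and no to the second. Our contributions are as follows.

- We prove that standard CFR+ converges to one Nash equilibrium, in both its last and its average iterate (Theorem 1). No genericity or exploration assumption is needed. To our knowledge, this is the first Nash guarantee for CFR+ in these games. With simultaneous updates, the average Nash gap still vanishes (Theorem 2).
- We prove that standard CFR+ can need exponentially many iterations before any iterate is an approximate equilibrium (Theorem 3).
- We show that keeping the regrets at a fixed norm gives polynomial iteration complexity and last-iterate convergence, under either update order (Theorem 4).

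The closest earlier work is the following.

**Regret matching beyond zero-sum games.** Burch et al. (2019) showed that a CFR+ update does not lower a player's value against fixed opponents. Anagnostides et al. (2025) quantified the one-step improvement of RM+ and related it to the growth of the regret norm. Our Lemma 2 is a version of their estimates. They obtain $O(1/\epsilon^4)$ iterations to an $\epsilon$-stationary point, and $O(1/\epsilon^2)$ when regrets are bounded. Tewolde et al. (2026) study regret matching experimentally under imperfect recall. In zero-sum games, Cai et al. (2025) give numerical evidence that the last iterate of RM+ can fail to converge. Farina et al. (2023) stabilize RM+ by keeping regrets away from zero.

**Updates without the visitation factor.** For Markov potential games, Ding et al. (2022) remove the state-visitation factor from the policy gradient. They replace the usual ascent lemma by a performance difference identity and a decomposition of joint policy changes. Since the update ignores the initial distribution, they can measure progress from a different one. We adapt this argument to imperfect information. Sokota et al. (2024) prove improvement for sufficiently small local mirror steps in common-payoff games. Jordan & Kamgarpour (2026) treat partial observability with decoupled dynamics.

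**Path lengths and lower bounds.** Deducing finite path length from the Łojasiewicz inequality is classical (Absil et al., 2005; Attouch et al., 2013). The usual argument needs control of the step sizes, which for CFR+ is part of what must be proved. Exponential lower bounds in potential games are known for fictitious play (Panageas et al., 2023) and for plain regret matching (Anagnostides et al., 2025). Neither applies to RM+.

## 2. Preliminaries

We consider a finite $N$-player extensive-form game with chance moves and perfect recall. Player $i$ has information sets $\mathcal I_i$ and receives $u_i(z)\in[0,1]$ at leaf $z$. There are $M$ information sets in total, each with at most $A$ actions. A profile $\pi$ assigns an action distribution $\pi_I$ to each information set $I$.

Let $x_i^\pi(z)$ be the product of player $i$'s action probabilities on the path to $z$, and let $c(z)$ be the corresponding product for chance. The vector $x_i^\pi$ is player $i$'s *realization plan*, and her value is
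$$V_i(\pi)=\sum_z c(z)\,u_i(z)\prod_j x_j^\pi(z).$$
The *Nash gap* is
$$\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\big(V_i(\pi_i',\pi_{-i})-V_i(\pi)\big).$$
It is a Lipschitz function of the realization plans. A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

The game is a *potential game* (Monderer & Shapley, 1996) if some function $\Phi$ satisfies
$$V_i(\pi_i',\pi_{-i})-V_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\quad\text{for all } i,\ \pi,\ \pi_i'.$$
Changing the players' strategies one at a time shows that $\Phi$ is a polynomial. Let $C_\Phi\ge1$ bound $\max\Phi-\min\Phi$. One can always take $C_\Phi=N$, and in a *common-payoff* game, where all $u_i$ agree, one can take $C_\Phi=1$.

For $I\in\mathcal I_i$, perfect recall gives a unique sequence of player $i$'s actions leading to $I$. Let $x^\pi(I)$ be the product of their probabilities. The *counterfactual value* $Q_I^\pi(a)\in[0,1]$ is the expectation of
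$$u_i(z)\,\mathbf 1\{\text{the play passes through } I\}$$
when player $i$ takes that sequence and then $a$ with probability one, and all other decisions follow $\pi$. Define
$$v_I^\pi=\langle\pi_I,Q_I^\pi\rangle,\qquad g_I^\pi=Q_I^\pi-v_I^\pi\mathbf 1 .$$
The gradient of $V_i$ with respect to $\pi_I$ is $x^\pi(I)Q_I^\pi$.

For $I,J\in\mathcal I_i$, write $J\succeq I$ if $J$ equals or follows $I$. Let $x^\pi(J\mid I)$ be the product of player $i$'s action probabilities from $I$ to $J$. The next identity is standard.

**Lemma 1** (Performance difference). *If $\pi'$ differs from $\pi$ only for player $i$, then for every $I\in\mathcal I_i$,*
$$V_i(\pi')-V_i(\pi)=\sum_{J\in\mathcal I_i}x^{\pi'}(J)\langle\pi'_J,g_J^\pi\rangle,\qquad v_I^{\pi'}-v_I^\pi=\sum_{J\succeq I}x^{\pi'}(J\mid I)\langle\pi'_J,g_J^\pi\rangle .$$

In particular,
$$\mathrm{Gap}(\pi)\le\sum_I\max_a g_I^\pi(a).\tag{1}$$

**Other notation.** We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the coordinatewise positive part. For $p\ge0$, let $\varphi(p,G)=G\max(G,-p)$. This equals $G^2$ if $G\ge-p$, and $p|G|$ otherwise.

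## 3. Learning Setting

**Algorithm 1** (CFR+). Start with uniform strategies and regrets $r_I^{(1)}=0$. In each round $t$, players $i=1,\dots,N$ do the following at all $I\in\mathcal I_i$:

1. Compute $g_I^{(t)}=g_I^\pi$ at the profile $\pi=(\pi_{<i}^{(t+1)},\pi_{\ge i}^{(t)})$.
2. Set $\tilde r_I^{(t)}=[r_I^{(t)}+g_I^{(t)}]_+$.
3. Set $\pi_I^{(t+1)}=\tilde r_I^{(t)}/\|\tilde r_I^{(t)}\|_1$, or the uniform distribution if $\tilde r_I^{(t)}=0$.
4. Set $r_I^{(t+1)}=\tilde r_I^{(t)}$.

These *alternating* updates are the standard form of CFR+. The *simultaneous* version uses $\pi=\pi^{(t)}$ in step 1. The usual output is a uniformly or linearly weighted average of the realization plans $x^{(t)}$.

Following Ding et al. (2022), we also measure the whole trajectory by
$$\text{Nash-Regret}(T)=\frac1T\sum_{t=1}^T\mathrm{Gap}(\pi^{(t)}).$$
If this is at most $\epsilon$, then some iterate is an $\epsilon$-Nash equilibrium.

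## 4. Convergence of CFR+

### 4.1 Alternating updates

Our main result is proved in Appendix A.1.

**Theorem 1** (Last-iterate convergence). *Run Algorithm 1 in a potential game. There are a Nash equilibrium with realization plans $x^\star$, and constants $C,\alpha>0$ depending on the game, such that for all $t$,*
$$\|x^{(t)}-x^\star\|\le Ct^{-\alpha},\qquad \max_I\|r_I^{(t)}\|\le C,\qquad \sum_{s=1}^\infty\mathrm{Gap}(\pi^{(s)})^2\le C .$$
*Hence the averaged strategy also converges to $x^\star$, and* $\text{Nash-Regret}(T)\le\sqrt{C/T}$.

**Remark 1** (Main ideas). The potential counts a local improvement at $I$ with weight $x(I)$, which may be zero. As in Ding et al. (2022), we therefore measure progress from another starting point, here $I$ itself.

In their fully observed cooperative setting, all players improve the value from every state. Here only the owner of $I$ is guaranteed to improve $v_I$, and the others may undo her progress. We charge this loss to the length $P$ of their path, which bounds the regrets by $R=O(1+P)$.

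Large regrets slow learning and could in turn allow a longer path. However, a Łojasiewicz argument gives only $P=O(1+\sqrt R)$. Together, the two inequalities force both quantities to stay bounded.

### 4.2 Simultaneous updates

Simultaneous updates can decrease the potential. We show in Appendix A.2 that the interaction terms responsible have a finite sum.

**Theorem 2** (Vanishing Nash regret). *In every potential game, simultaneous CFR+ satisfies* $\text{Nash-Regret}(T)\to0$.

## 5. An Exponential Lower Bound

The constant in Theorem 1 must be superpolynomial in the size of the game. The proof is in Appendix B.

**Theorem 3** (Exponentially slow convergence). *For every sufficiently large $n$, there is a common-payoff game with perfect recall, $O(n^2)$ nodes, constant depth and two actions per information set, in which Algorithm 1 satisfies*
$$\mathrm{Gap}(\pi^{(t)})\ge n^{-28}\qquad\text{for every }t\le4^n .$$

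The construction exploits the scale invariance of RM+. Players with very small stakes form a binary counter that barely changes the potential. The counter repeatedly reverses the best action at another player's unreached information set. Her regrets there grow until she is too slow to follow the counter, so she keeps missing a profitable deviation.

## 6. Polynomial Rates with Rescaled Regrets

The lower bound uses both very small and very large regrets, which suggests fixing their norm.

**Algorithm 2** (Rescaled CFR+). Run Algorithm 1, but set $r_I^{(t)}=5AM\,\pi_I^{(t)}$ at the start of every round.

**Theorem 4** (Nash-Regret bound for rescaled CFR+). *In every potential game, with alternating or simultaneous updates, Algorithm 2 satisfies*
$$\text{Nash-Regret}(T)\le7\sqrt{AM^3}\,\Big(\frac{C_\Phi}{T}\Big)^{1/4}.$$
*Moreover, its realization plans converge to those of a Nash equilibrium.*

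The proof is in Appendix C. The resulting iteration complexity is $O(A^2M^6C_\Phi/\epsilon^4)$. Projected gradient ascent on realization plans has a better dependence on $\epsilon$, but it projects onto a player's whole strategy polytope. Theorem 4 shows that local counterfactual updates suffice for a polynomial bound.

## 7. Concluding Remarks

Standard CFR+ always converges to a Nash equilibrium in extensive-form potential games, but it can take exponentially long. Rescaling its regrets gives a polynomial guarantee.

Two limits remain. For unmodified simultaneous updates, we prove only that the average gap vanishes. Our lower bound concerns the iterates and uses real payoffs at widely separated scales, whose bit length we do not bound.

## Appendix A. Proofs for Section 4

Here and in Appendix D, $\lesssim$ hides constants that depend on the game but not on time.

### A.1 Proof of Theorem 1

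We begin with a single update.

**Lemma 2** (One step of RM+). *Let $\pi$ be a distribution on at most $A$ actions. Let $\langle\pi,g\rangle=0$, let $r$ be a nonnegative multiple of $\pi$, and put $r'=[r+g]_+$ and $E=\langle g,r'\rangle$. Then*
$$E=\sum_a\varphi(r(a),g(a)),\qquad (\max_a g(a))^2\le\|r'-r\|^2\le E\le\|r'\|^2-\|r\|^2\le2E.\tag{2}$$
*If $r'\ne0$, put $\pi'=r'/\|r'\|_1$ and $\iota=\langle\pi',g\rangle=E/\|r'\|_1$. Then*
$$\frac\iota2\le\|r'\|-\|r\|\le2\sqrt A\,\iota,\qquad \|\pi'-\pi\|_1^2\le\frac{4A\iota}{\|r'\|_1}.\tag{3}$$

*Proof.* Let $h=r'-r$, so that $h(a)=\max(g(a),-r(a))$. Since $\langle g,r\rangle=0$, we have $E=\langle g,h\rangle$, which is the stated sum. Each $h(a)$ lies between $0$ and $g(a)$, and equals $g(a)$ when $g(a)\ge0$. Thus $(\max g)^2\le\|h\|^2\le E$.

The identity $\|r'\|^2=\langle r',r+g\rangle$ gives $2E=\|r'\|^2-\|r\|^2+\|h\|^2$, which completes (2).

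For the first part of (3), divide by $\|r'\|+\|r\|\in[\|r'\|,2\|r'\|]$ and use $\|r'\|\le\|r'\|_1\le\sqrt A\|r'\|$. For the second, note that $\|r'\|_1(\pi'-\pi)=h-\langle\mathbf 1,h\rangle\pi$. This vector has $\ell_1$-norm at most $2\sqrt{AE}$. ∎

Write $E_I^{(t)}$ and $\iota_I^{(t)}$ for these quantities at $I$ in round $t$. If $\tilde r_I^{(t)}=0$, then (2) forces $r_I^{(t)}=0$. In that case $\pi_I^{(t)}$ is uniform and $g_I^{(t)}\le0$, so $g_I^{(t)}=0$. All terms belonging to such an update are taken to be zero. Define
$$D_t=\sum_I x^{(t+1)}(I)\,\iota_I^{(t)},\qquad m_{i,t}=\sum_{I\in\mathcal I_i}x^{(t+1)}(I)\,\|\pi_I^{(t+1)}-\pi_I^{(t)}\|_1,$$
and let $m_t=\sum_i m_{i,t}$ and $P_T=\sum_{t\le T}m_t$.

Apply Lemma 1 to an arbitrary $[0,1]$-valued function of the leaf. It shows that replacing $\pi_i^{(t)}$ by $\pi_i^{(t+1)}$ changes the expectation of that function by at most $m_{i,t}$, whatever the others play. In particular:

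(★) This replacement changes each counterfactual value of every other player by at most $m_{i,t}$.

Telescoping a product shows that it also changes each of player $i$'s own reach probabilities by at most $m_{i,t}$. By (★), $\|g_I^{\pi^{(t)}}-g_I^{(t)}\|_\infty\le2m_t$. Therefore (1) and (2) give
$$\mathrm{Gap}(\pi^{(t)})\le\sum_I\sqrt{E_I^{(t)}}+2Mm_t.\tag{4}$$

**Lemma 3** (Policy improvement). *For Algorithms 1 and 2, the following hold.*

*(i) The increment $\Phi(\pi^{(t+1)})-\Phi(\pi^{(t)})$ equals $D_t$ for alternating updates, and is at least $D_t-m_t^2/2$ for simultaneous updates.*

*(ii) $m_t^2\le4AM\sum_I x^{(t+1)}(I)\,\iota_I^{(t)}/\|\tilde r_I^{(t)}\|_1$.*

*(iii) $\sum_{t\le T}\iota_I^{(t)}\le1+P_T$ for every $I$.*

*Proof.* (i) The alternating case is Lemma 1 summed over the players.

For simultaneous updates, telescope twice over the players, as in Lemma 2 of Ding et al. (2022). This writes the increment as the sum of the unilateral increments, which is $D_t$, plus one term
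$$\Phi(\pi_i',\pi_j')-\Phi(\pi_i,\pi_j')-\Phi(\pi_i',\pi_j)+\Phi(\pi_i,\pi_j)$$
for each $i<j$. Primes denote new strategies, and each remaining player is fixed at her old or new strategy. By the potential property and Lemma 1, this term equals
$$\sum_{I\in\mathcal I_i}x^{(t+1)}(I)\,\big\langle\pi_I'-\pi_I,\;Q_I^{\pi_i,\pi_j'}-Q_I^{\pi_i,\pi_j}\big\rangle.$$
By (★), its absolute value is at most $m_{i,t}m_{j,t}$. These products sum to at most $m_t^2/2$.

(ii) Apply Cauchy–Schwarz, $x^{(t+1)}(I)\le1$, and (3).

(iii) All local gains are nonnegative. By Lemma 1, the owner's update therefore raises $v_I$ by at least $\iota_I^{(t)}$; for simultaneous updates, we apply her change first. By (★), the other players lower $v_I$ by at most $m_t$ in that round. Sum over $t$ and use $v_I\in[0,1]$. ∎

For Algorithm 1, part (iii) and (3) yield
$$\|r_I^{(T+1)}\|\le2\sqrt A\,(1+P_T).\tag{5}$$
By (2), each $\|r_I^{(t)}\|$ is nondecreasing. There are finitely many information sets, so all nonzero regret vectors in the run have norm at least some $\rho_0>0$.

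We next bound the path length in terms of $B_T=\max\{1,\max_{I,\,t\le T}\|\tilde r_I^{(t)}\|_1\}$.

**Lemma 4** (Path length). *Suppose that a run of either algorithm satisfies $\Phi(\pi^{(t+1)})-\Phi(\pi^{(t)})\ge D_t/2$ for all $t$. Let $\Phi^\star=\lim_t\Phi(\pi^{(t)})$ and $\delta_t=\Phi^\star-\Phi(\pi^{(t)})$. There are $t_0$ and $\theta\in(1/2,1)$ such that for $t\ge t_0$,*
$$\delta_t^{2\theta}\lesssim B_t(\delta_t-\delta_{t+1}),\qquad m_t\lesssim\sqrt{B_t}\,\big(\delta_t^{1-\theta}-\delta_{t+1}^{1-\theta}\big).$$

*Proof.* In both algorithms, the nonzero vectors $r_I^{(t)}$ and $\tilde r_I^{(t)}$ are bounded away from zero. Lemma 3(ii) thus gives $m_t^2\lesssim D_t$.

Each regret vector leaves zero at most once. So for large $t$, every $I$ has either $r_I^{(t)}\ne0$ or $g_I^{(t)}=0$. For $x\in[0,1]$ and $\ell>0$, the definition of $\varphi$ gives
$$\varphi(p,xG)\le x\varphi(p,G),\qquad \min(1,\ell)\,\varphi(p,G)\le\varphi(\ell p,G).$$
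Consequently, by (2),
$$\sum_{I,a}\varphi\big(\pi_I^{(t)}(a),\,x^{(t+1)}(I)g_I^{(t)}(a)\big)\lesssim\sum_Ix^{(t+1)}(I)E_I^{(t)}\le B_tD_t.$$

The second argument of $\varphi$ differs from $x^{(t)}(I)g_I^{\pi^{(t)}}(a)$ by at most $3m_t$. Separating the cases $|h|\le|G|/2$ and $|h|>|G|/2$ gives
$$\varphi(p,G+h)\le3\varphi(p,G)+9h^2.$$
Hence the residual defined in Lemma 7 (Appendix D) satisfies $\mathrm{Res}(\pi^{(t)})\lesssim B_tD_t$. That lemma and $D_t\le2(\delta_t-\delta_{t+1})$ prove the first claim.

If $\delta_t=0$, then $m_t=0$. Otherwise the first claim gives
$$m_t\lesssim\sqrt{\delta_t-\delta_{t+1}}\lesssim\sqrt{B_t}\;\delta_t^{-\theta}(\delta_t-\delta_{t+1}).$$
Concavity of $\delta\mapsto\delta^{1-\theta}$ finishes the proof. ∎

*Proof of Theorem 1.* Lemma 4 applies by Lemma 3(i). Summing its second bound and using (5), we obtain
$$P_T\lesssim\sqrt{B_T},\qquad B_T\le2A(1+P_T).$$
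Thus $P_T$ and $B_T$ are bounded. In particular, the regrets are bounded and $x^{(t)}$ converges to some $x^\star$.

By (2), $\sum_tE_I^{(t)}<\infty$ for every $I$. Together with (4), this gives $\sum_t\mathrm{Gap}(\pi^{(t)})^2<\infty$. The set of realization plans is closed and the gap is continuous on it, so $x^\star$ is a Nash equilibrium.

Finally, Lemma 4 now reads $\delta_t^{2\theta}\lesssim\delta_t-\delta_{t+1}$. As long as $\delta_t$ stays positive, $\delta_t^{1-2\theta}$ therefore increases by at least a fixed amount in each round. Hence $\delta_t\lesssim t^{-1/(2\theta-1)}$, and
$$\|x^{(t)}-x^\star\|\lesssim\sum_{s\ge t}m_s\lesssim t^{-(1-\theta)/(2\theta-1)}.\qquad∎$$

### A.2 Proof of Theorem 2

Split the sum in Lemma 3(ii) according to whether $\|r_I^{(t+1)}\|\ge4AM$. The terms with large regrets contribute at most $D_t$ to the bound. Call the remaining contribution $\beta_t$. By (2),
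$$\frac{\iota_I^{(t)}}{\|r_I^{(t+1)}\|_1}=\frac{E_I^{(t)}}{\|r_I^{(t+1)}\|_1^2}\le\frac{\|r_I^{(t+1)}\|^2-\|r_I^{(t)}\|^2}{\rho_0^2}.$$
Over the rounds with $\|r_I^{(t+1)}\|<4AM$, this telescopes to at most $(4AM/\rho_0)^2$. So $m_t^2\le D_t+\beta_t$ with $\sum_t\beta_t<\infty$.

Lemma 3(i) gives $\sum_tD_t\le2C_\Phi+\sum_t\beta_t$. Thus $\sum_tm_t^2<\infty$, which implies $P_T=o(\sqrt T)$. By (2) and (5), $\sum_{t\le T}E_I^{(t)}=o(T)$ for every $I$. Average (4) and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs for Section 5

We first analyze an idealized circuit of RM+ learners and then embed it in a game. In this appendix, $O(\cdot)$ hides absolute constants and $n$ is sufficiently large.

### B.1 A counter made of RM+ learners

A *unit* runs RM+ on actions $\pm1$, with nonzero regrets $(r_+,r_-)$. We describe it by four quantities:

- its *signal* $s=\pi(+)-\pi(-)$;
- its *level* $z=r_+-r_-$;
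- its *capacity* $\rho=\|r\|$;
- its *input* $d=Q(+)-Q(-)$.

It is *saturated* if $|s|=1$. Since $g=(d\,\pi(-),-d\,\pi(+))$, direct calculation and (3) give the following facts.

**(a)** $s=\psi(z/\rho)$, where $\psi(y)=y/\sqrt{2-y^2}$ and $1/\sqrt2\le\psi'\le2$ on $[-1,1]$.

**(b)** Either $z'=z+d$, or the unit becomes saturated at $\operatorname{sign}d$ with $z'$ between $z$ and $z+d$. A saturated unit is unchanged when $ds\ge0$.

**(c)** $0\le d(s'-s)/4\le\rho'-\rho\le\sqrt2\,d(s'-s)$, and $\rho'^2\le\rho^2+d^2$.

Fix a horizon $T\in[n^{24},2\cdot4^n]$. Choose the integer $k\le n$ with $n^2\le\sqrt T/2^k<2n^2$. Put $L_j=T/2^j$ and $L=L_k$, so that $n^2\sqrt T\le L<2n^2\sqrt T$.

Let $S_0\equiv-1$. The units below, named by their signals, start saturated at time $0$ and update synchronously.

| Unit | Initial signal | Initial capacity | Input |
|---|---|---|---|
| $Y_j$, $0\le j\le k$ | $+1$ | $L_j/3$ | $S_j$ |
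| $S_{j+1}$, $0\le j<k$ | $-1$ | $1$ | $S_jY_j-\psi(1/2)$ |

**Lemma 5** (Counter). *There are $\omega_j=O(j\sqrt T)=o(L)$ such that the following hold on $[0,T)$.*

*(i) $S_j(t)=(-1)^{\lfloor t/L_j\rfloor+1}$, except in windows of radius $\omega_j$ around $L_j,2L_j,\dots,T-L_j$. In each window, $S_j$ is monotone.*

*(ii) For each interval $[lL_j,(l+1)L_j)$, the signal $Y_j$ moves monotonically from $(-1)^l$ to $(-1)^{l+1}$, and stays there for at least $L_j/4$ steps. At $u$ steps after its sign change, $|Y_j|\ge u/L_j$ until it saturates.*

*Proof.* Part (i) holds for $j=0$. We assume it for $j$, and prove (ii) for $j$ and (i) for $j+1$.

The input of $Y_j$ changes sign fewer than $2^j$ times. By (c), $Y_j$ has total variation at most $2^{j+1}$, so its capacity stays in $[L_j/3,\,L_j/3+3\sqrt T]$.

Consider an interval on which $S_j=+1$; the other case is symmetric. By induction over intervals, $Y_j=-1$ when the window around $lL_j$ opens. (For $l=0$, use the initial condition.) During the window its level rises by between $0$ and $2\omega_j+O(1)$. After the window and until saturation, (b) gives
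$$\big|z(t)+L_j/3-(t-lL_j)\big|\le\omega_j+O(\sqrt T).$$
Hence $Y_j$ reaches $0$, $\psi(1/2)$ and $1$ at the respective times
$$(l+\tfrac13)L_j,\qquad(l+\tfrac12)L_j,\qquad(l+\tfrac23)L_j,$$
each up to an error of $\omega_j+O(\sqrt T)$. Together with (a), this proves (ii).

Now follow the product $S_jY_j$. It is nonincreasing from $1$ while $S_j\le0$, then nonpositive until $Y_j$ changes sign, and then nondecreasing up to $1$. So the input of $S_{j+1}$ turns negative once, inside the window. It turns positive once, when $Y_j$ crosses $\psi(1/2)$. By (c), the capacity of $S_{j+1}$ is $O(2^j)$.

After the window, this input is at most $-\psi(1/2)$ for at least $L_j/4$ steps. By (b), $S_{j+1}$ saturates at $-1$ within $O(\sqrt T)$ steps.

The capacity of $Y_j$ grows by at most $3$ in one sweep. Thus $u$ steps after the crossing, the input of $S_{j+1}$ is at least $\min\{1/2,(u-2)/L_j\}$. It follows that $S_{j+1}$ saturates at $+1$ within $O(\sqrt{2^jL_j})=O(\sqrt T)$ steps.

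Both transitions are monotone by (c). This proves (i) with $\omega_{j+1}=\omega_j+O(\sqrt T)$. ∎

Let $\gamma=n^{-10}$ and $h(s)=2-(1-s)^3$. On $[-1,1]$ we have $-6=h(-1)\le h\le2$, and $h(s)\ge1$ for $s\ge0$. Add two units $W_+$ and $W_-$, each with initial signal $-1$ and capacity $1$, and with inputs
$$d_\pm=\frac{1-S_1}{2}\,Y_k+\frac{1+S_1}{2}\,\gamma\,h(\pm S_k).$$

**Lemma 6** (Slow response). *Throughout $[0.6T,T)$, both $W_+$ and $W_-$ play $+1$ with probability less than $1/4$.*

*Proof.* Fix either unit. Since $|d_\pm|\le1$, its capacity lies in $[1,2\sqrt T]$.

*The capacity becomes large.* Until time $0.49T$, the input is $Y_k$. Since $L/4>4\sqrt T$, the unit saturates each time $Y_k$ does. Let $\rho$ be its capacity just before the next sign change of $Y_k$, and put $\beta=\frac12\sqrt{\rho/L}\le\frac14$.

By Lemma 5(ii), at most $\beta L+1$ steps after this change have input of size at most $\beta$. They move the level by at most $\beta^2L+\beta\le\rho/2$, so the signal keeps its sign. The signal then moves by at least $1$ under inputs of size at least $\beta$.

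By (c), the capacity grows by at least $\beta/4$, so its square root grows by at least $1/(24\sqrt L)$. This happens at least $T/(3L)$ times. From time $0.49T$ on, therefore,
$$\rho\ge\frac{T^2}{72^2L^3}\ge\frac{L}{16\cdot72^2\,n^8}>12\gamma L.$$

*The level stays near its minimum.* Let $w=z+\rho\in[0,4\sqrt T]$. After time $0.51T$, the input is $\gamma h(\pm S_k)$. By (c), the capacity grows by at most $18\gamma^2\le0.1\gamma$ per step.

Each period of $S_k$ consists of two stretches. In the first, of at most $1.1L$ steps, each step raises $w$ by at most $2.1\gamma$. In the second, of at least $0.9L$ steps, the input is $-6\gamma$, and each step either lowers $w$ by at least $5.9\gamma$ or ends at $w=0$.

Thus one period maps $w$ to at most $\max\{0,w-3\gamma L\}$. So $w$ vanishes at the end of a period within $O(\sqrt T/\gamma+L)=o(T)$ steps, and $w\le3\gamma L$ afterwards. By (a), the probability of $+1$ is then at most $w/\rho<1/4$. ∎

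### B.2 Proof of Theorem 3

**One block.** Fix $T$. Create one player for each counter unit, with three identical copies of $S_k$, so that $h(\pm S_k)$ is multilinear in their signals. Number these players $1,2,\dots$ so that the input $F_j$ of player $j$ involves only earlier players. Let $\sigma_j$ and $\rho_j$ be her prescribed initial signal and capacity, and let $a_j\in\{\pm1\}$ be her action.

Add a *starter* with action $b\in\{\pm1\}$, and two *watchers*. A watcher chooses *out* or *in*, and after *in* she chooses $a\in\{\pm1\}$. For a small $\delta>0$, define the following payoff terms, in which signals are replaced by the corresponding actions.

- The starter's term is $b$.
- Player $j$'s term is $\delta^j\frac{a_j}{2}\big[2(1-b)\sigma_j\rho_j+bF_j\big]$.
- A watcher's term is $\gamma/2$ after *out*. After *in*, it is
$$\frac{1+a}{2}\big[b\,d_\pm-2(1-b)\big]-4b(1+Y_0).$$

In the game, chance picks one term uniformly at random. The players involved in it move without observing chance or one another, and every player receives the value of that term. A watcher remembers her own first move, so the game has perfect recall. The update order is: the watchers, then the counter players in decreasing order, then the starter.

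**The dynamics of a block.** In round $1$, the mean of $b$ is $0$. A watcher's term then has value $-1$ after *in*, so she switches to *out* with probability one. Her second information set receives input $-2$ and acquires signal $-1$ and capacity $1$. We ignore the common chance factor throughout, since RM+ is invariant under positive scaling.

While the watchers play *out*, their terms affect no other player's input. The starter then has input $2+o(1)$ as $\delta\to0$, so $b=1$ from round $2$ on. After division by $\delta^j$, player $j$ has input $2\sigma_j\rho_j+o(1)$ in round $1$, and $F_j+o(1)$ afterwards.

In the limit $\delta\to0$, round $t+2$ is therefore time $t$ of the circuit. The watchers' second information sets are the units $W_\pm$, because counterfactual values ignore the owner's probability of choosing *in*.

In this limit, the value of *in* is $p\,d_\pm-4(1+Y_0)$, where $p$ is the probability of $a=+1$. We check that *out* is strictly better at all times $t<T$.

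- For $t\le0.6T$, we have $Y_0\ge\psi(-0.8)>-0.7$, so the value of *in* is negative.
- For $t\ge0.6T$, Lemma 6 bounds it by $2\gamma p<\gamma/2$.

For $t\in[3T/4,T)$, we have $Y_0=-1$ and $S_1=1$. One of the two watchers has $\pm S_k\ge0$. By switching to (*in*, $+1$), she raises her term from $\gamma/2$ to at least $\gamma$.

The RM+ update is continuous wherever the new regret vector is nonzero, and the horizon is finite. Induction on the rounds therefore shows that, for small enough $\delta$, the watchers stay exactly at *out* and this deviation gains at least $\gamma/4$.

**Covering all rounds.** Use one block for each $T=n^{24}(4/3)^l$, $l\ge1$, up to the first value that exceeds $4^n$. The blocks have disjoint players, and chance now picks among the terms of all blocks. They evolve independently, and their intervals $[3T/4,T)$ cover $[n^{24},4^n]$.

For earlier times, add a block consisting of a starter and one watcher. Give her the constant input $\gamma_0=n^{-25}$ in place of $d_\pm$, the payoff $\gamma_0/2$ for *out*, and no $Y_0$ term. For $t\le n^{24}$, facts (a)–(c) give $p\le2\gamma_0t<1/4$. She therefore stays at *out*, although deviating would gain $\gamma_0/2$. In round $1$ she gains more than this by choosing *out*.

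There are $O(n)$ blocks with $O(n)$ terms each, and each term involves at most eight players. The tree thus has $O(n^2)$ nodes and constant depth. For small $\delta$, all terms are bounded by an absolute constant. A positive affine map sends them into $[0,1]$ without changing the iterates. In every round up to $4^n$, the gap is at least $n^{-25}/O(n^2)\ge n^{-28}$. ∎

## Appendix C. Proofs for Section 6

*Proof of Theorem 4.* Since $\|g_I^{(t)}\|_\infty\le1$, we have
$$4AM\le\|\tilde r_I^{(t)}\|_1\le6AM.$$
Lemma 3(ii) gives $m_t^2\le D_t$. By Lemma 3(i), the potential then rises by at least $D_t/2$ under either update order. Hence $\sum_tm_t^2\le2C_\Phi$ and $P_T\le\sqrt{2C_\Phi T}$.

By Lemma 3(iii), $\sum_{t\le T}E_I^{(t)}\le6AM(1+P_T)$. Averaging (4) yields
$$\text{Nash-Regret}(T)\le M\sqrt{\frac{6AM(1+P_T)}{T}}+\frac{2MP_T}{T}.$$
For $T\ge C_\Phi$, this is at most $7\sqrt{AM^3}(C_\Phi/T)^{1/4}$. For $T<C_\Phi$, the bound is trivial.

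Lemma 4 applies with $B_t\le6AM$, so $\sum_tm_t<\infty$ and the realization plans converge. Then $\sum_tE_I^{(t)}<\infty$ as well, and (4) shows that the limit is a Nash equilibrium. ∎

## Appendix D. Auxiliary Lemmas

*Proof of Lemma 1.* The value $Q_I^\pi(a)$ is a term independent of $\pi_i$, plus the sum of $v_J^\pi$ over player $i$'s information sets $J$ that directly follow $(I,a)$. Hence
$$v_I^{\pi'}-v_I^\pi=\langle\pi_I',g_I^\pi\rangle+\sum_a\pi_I'(a)\sum_{J\text{ directly after }(I,a)}\big(v_J^{\pi'}-v_J^\pi\big).$$
Unrolling gives the second identity. The first follows because $V_i$ is a term independent of $\pi_i$, plus the values of player $i$'s first information sets. ∎

We use the gradient inequality of Łojasiewicz (1963). For a real polynomial $f$ and a point $y_0$, there are $C>0$ and $\theta\in(1/2,1)$ such that $|f(y)-f(y_0)|^\theta\le C\|\nabla f(y)\|$ for all $y$ near $y_0$.

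**Lemma 7** (Łojasiewicz inequality for the RM+ residual). *Let*
$$G_I(a)=x^\pi(I)g_I^\pi(a),\qquad \mathrm{Res}(\pi)=\sum_{I,a}\varphi\big(\pi_I(a),G_I(a)\big).$$
*For every real $\Phi^\star$, there are $\epsilon>0$ and $\theta\in(1/2,1)$ such that*
$$|\Phi(\pi)-\Phi^\star|^{2\theta}\lesssim\mathrm{Res}(\pi)\quad\text{whenever }|\Phi(\pi)-\Phi^\star|\le\epsilon.$$

*Proof.* The set of profiles has finitely many closed faces $F$. Apply the gradient inequality on the affine hull of each face, and cover the compact set $F\cap\{\Phi=\Phi^\star\}$ by finitely many of the resulting neighborhoods. This gives common $\epsilon$ and $\theta$ such that
$$|\Phi(\bar\pi)-\Phi^\star|^\theta\lesssim\|\nabla_F\Phi(\bar\pi)\|\quad\text{for all }\bar\pi\in F\text{ with }|\Phi(\bar\pi)-\Phi^\star|\le2\epsilon,\tag{6}$$
where $\nabla_F$ is the gradient along $F$.

Fix $\pi$ and write $R=\mathrm{Res}(\pi)$. We may assume that $R$ is below a small constant, since otherwise the claim is immediate. Call $(I,a)$ *clipped* if $G_I(a)<-\pi_I(a)$. Then
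$$\pi_I(a)^2\le\pi_I(a)|G_I(a)|\le R\ \text{ if clipped},\qquad G_I(a)^2\le R\ \text{ otherwise}.$$

Each $I$ has an unclipped action, because $\langle\pi_I,G_I\rangle=0$. Move all clipped mass at $I$ to that action. The resulting profile $\bar\pi$ lies in the face $F$ on which the clipped coordinates vanish, and $\|\bar\pi-\pi\|\lesssim\sqrt R$.

At $\pi$, the derivative of $\Phi$ for moving mass from $a$ to $a'$ at $I$ is $G_I(a')-G_I(a)$. Since $\Phi$ has bounded second derivatives on the set of profiles,
$$\|\nabla_F\Phi(\bar\pi)\|\lesssim\sqrt R,\qquad|\Phi(\bar\pi)-\Phi(\pi)|\lesssim R.$$
For small $R$, inequality (6) applies to $\bar\pi$. We conclude that
$$|\Phi(\pi)-\Phi^\star|\lesssim R+R^{1/(2\theta)}\lesssim R^{1/(2\theta)}.\qquad∎$$
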